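# Instance-Optimal Partial Verification for Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal threshold can be certified without resolving every calibration score. The known cost guarantee, a factor just below two, compares with a certificate chosen in hindsight and excludes infinite thresholds. We determine how closely one policy can approach the best achievable cost. For candidate pools of equal size, checked in order, we construct a policy whose expected cost is within a factor $1+O(m^{-1/2})$ of every exact policy under every exchangeable distribution. Here $m=\lfloor\alpha(n+1)\rfloor$ for $n$ calibration examples and miscoverage level $\alpha\le1/2$. The bound covers finite and infinite thresholds, is independent of pool size, and allows the competing policy to know the multiset of scores. A lower bound of $1+\Omega(m^{-1/2})$, valid already for independent and identically distributed examples, shows that the rate is optimal.

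## 1 INTRODUCTION

Split conformal prediction obtains coverage $1-\alpha$ by taking the $k$th smallest of $n$ calibration scores as its threshold. For ranked candidates, a score is the position of the first acceptable candidate, and computing it takes a sequence of paid verifications (Fisch et al., 2021; Quach et al., 2024).

Yu et al. (2026) showed that the threshold can be recovered exactly while some searches remain unfinished. For finite thresholds, their *rank-layer* policy costs at most $2-1/m$ times the size $W$ of a smallest certificate, where $m=n-k+1$. No deterministic policy that checks candidates in order has a better factor. They also found that infinite thresholds can favor serial verification, and left adaptation to an unknown regime open.

Consider a sample with $2m-1$ hard pools whose first acceptable candidate lies at a large rank $K$, while all other pools succeed at rank one. Rank-layer advances every hard pool, although $m$ suffice. Now remove the acceptable candidates from $m-1$ hard pools. The value of $W$ is unchanged, but for large $m$ every policy must pay nearly $2W$. The same factor of two is waste on the first sample and unavoidable on the second.

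We therefore compare with the best *informed* policy. It is told the multiset of scores, but not which pool has which score, and it must still collect a certificate. Its expected cost, $\mathrm{OPT}$, bounds what any distributional knowledge could achieve under exchangeability. We develop *priced calibration*, which has no such knowledge and satisfies

$$
\mathbb E[T]\le\Bigl(1+\frac{C}{\sqrt m}\Bigr)\mathrm{OPT}\qquad\text{on every calibration sample.}
$$

Two lower bounds show how far this can go. The first applies to informed policies and, together with our algorithm, gives a formula for $\mathrm{OPT}$ up to relative error $O(m^{-1/2})$ (Theorem 1). The second shows that every single policy loses a factor $1+c/\sqrt m$ on some distribution (Theorem 3). Against the same benchmark, rank-layer can lose a factor $2-1/m$ for finite thresholds and $n/m$ for infinite ones.

## 2 PROBLEM SETUP

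**Pools and queries.** We use the prefix model of Yu et al. (2026) with a common pool size. Each of $n$ pools has $K$ ranked candidates with hidden binary verdicts. The score $\kappa_i\in\{1,\dots,K,\infty\}$ is the rank of the first positive verdict in pool $i$. The threshold is $q=\kappa_{(k)}$, where $k=\lceil(n+1)(1-\alpha)\rceil$. Throughout, $k\ge m=n-k+1\ge1$.

A query reveals the next verdict of a chosen pool at unit cost. A pool is *found* once its first positive is seen. It *passes* rank $r\ge0$ once its first $r$ verdicts are seen to be negative. To *extend* a pool to depth $r$ is to query it until it is found or passes $r$.

**Certificates.** By Theorem 1 of Yu et al., a finite $q$ is certified exactly when $k$ pools are found at ranks at most $q$ and $m$ pools have passed $q-1$. An infinite $q$ is certified exactly when $m$ pools have passed $K$. Policies may be randomized and always stop at a certificate, so they all return the complete-verification predictor.

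*Serial* extends the pools to depth $K$ one after another. *Rank-layer* extends all pools to depth 1, then to depth 2, and so on. Their costs in a uniformly random visitation order are $T_{\rm S}$ and $T_{\rm L}$. Write

$$
N_j=\#\{i:\kappa_i\ge j\},\qquad e_j=N_j-N_{j+1},\qquad B=\sum_{j\le\min(q,K)}N_j .
$$

For finite $q$, Yu et al. (Theorem 3 and Appendix A.7) prove

$$
B\le(2-1/m)\,W. \tag{1}
$$

**The informed benchmark.** Let $\mathrm{OPT}(\boldsymbol\kappa)\ge W$ be the least expected cost of any policy on a uniformly random permutation of the score vector $\boldsymbol\kappa$. The minimizing policy may depend on $\boldsymbol\kappa$. For an exchangeable law $P$ of the verdict table, let $\mathrm{OPT}(P)$ be the least expected cost under $P$. Conditioning on the unordered rows gives

$$
\mathrm{OPT}(P)\ge\mathbb E_P\,\mathrm{OPT}(\boldsymbol\kappa). \tag{2}
$$

Given those rows, verdicts after a first positive can be simulated for free, so we ignore such queries. The letters $c,C$ denote positive absolute constants that may change between occurrences.

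## 3 PRICED VERIFICATION

The two parts of a certificate call for different schedules. We first gather the $m$ passes, then buy the missing positives where they appear cheapest.

### 3.1 Scanning for lower evidence

In round $r=1,\dots,K$, the policy *Scan* extends pools to depth $r$, in visitation order, until $m$ of them have passed $r$. Let $n_r$ be the position of the $m$th pool with score at least $r$. At the start of round $r$, pools $1,\dots,n_r$ have been extended to depth $r-1$ and nothing else has been queried.

**Proposition 1 (Adapting to the threshold regime).** *On every table and in every visitation order, each query of Scan is also made by Serial. If $q<\infty$, Scan costs at most $(2-1/m)W$.*

Scan thus combines the guarantees of the two earlier policies. It can still overlook cheap positives in pools it has not opened.

### 3.2 Priced calibration

Priced calibration follows Scan until a pilot suggests that the current round $r$ is the last. Let $p=\lceil n/4\rceil$ and $t=\max(p,n_r)$. Pools $1,\dots,t$ form the *head* and the others the *tail*. Let $\hat e$ be $n$ times the fraction of processed pilot pools with score $r$. Define

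$$
\begin{gathered}
\hat N_j=\frac nt\,\#\{i\le t:\kappa_i\ge j\}\quad(j\le r),\qquad \hat N_{r+1}=\hat N_r-\hat e,\\
\hat G_d=\sum_{d<j\le r}\hat N_j,\qquad \hat L_d=\hat N_{d+1}-\hat N_{r+1}\qquad(0\le d\le r).
\end{gathered}\tag{3}
$$

The last two quantities estimate the queries saved and the positives forgone by stopping at depth $d$. At a price $\lambda$ per positive, let $d(\lambda)$ be the smallest maximizer of $\hat G_d-\lambda\hat L_d$.

---

**Algorithm 1: Priced calibration**

Shuffle the pools. Perform every extension step in this order, and halt as soon as a certificate is obtained.

1. For $r=1,\dots,K$, do the following, moving to the next round as soon as $m$ pools have passed $r$.
   - **(a)** If $n_r\ge\max\{p,(1-m^{-1/2})n\}$, go to step 5.
   - **(b)** *Pilot.* Extend pools $1,\dots,p$ to depth $r$. If $n_r>p$, cut the pilot short on seeing $y=\lceil(mn/n_r-m)/2\rceil$ scores equal to $r$.
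   - **(c)** Compute (3). If $\hat N_{r+1}<m+\sqrt m$, set $\hat\gamma=\hat N_r/\hat e$ and go to step 2.
   - **(d)** Continue extending pools to depth $r$.
2. Extend the tail to depth $d(\hat\gamma)$.
3. Extend the head to depth $r$.
4. At each jump $\lambda\ge\hat\gamma$ of $d(\cdot)$, in increasing order, extend the tail to depth $d(\lambda+)$.
5. Run rank-layer, skipping known verdicts.

---

If test (a) fails, then $\hat N_r\ge m+\sqrt m$, so step 2 is reached only with $\hat e>0$. Hence $\hat L_d$ is nonincreasing in $d$, and $d(\lambda)$ increases to $r$. The depths on both sides of a jump are maximizers at that price. Also $d(\hat\gamma)<r$, because depths $r-1$ and $r$ both have value zero at $\hat\gamma$.

## 4 VERIFICATION COMPLEXITY

We characterize the informed cost, show that priced calibration nearly attains it, and prove that the remaining gap is necessary. Appendix A contains the proofs.

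### 4.1 Minimum expected verification

For finite $q$, put

$$
e=e_q,\qquad f=N_q-m,\qquad s=m-1-N_{q+1},\qquad \gamma=\frac{N_q}{e},\qquad \rho=\frac{\min(f,m)}{N_q}.
$$

Here $f\ge0$ counts spare passes, $s\ge0$ counts spare positives, and $f+s+1=e$. For $0\le d\le q$, let $G_d=\sum_{d<j\le q}N_j$ and $L_d=\sum_{d<j\le q}e_j$. Define

$$
H(\lambda)=\max_{0\le d\le q}\,(G_d-\lambda L_d),\qquad
\Psi=\min_{\lambda\ge\gamma}\bigl\{(\lambda-\gamma)s+\rho H(\lambda)\bigr\}.
$$

Since $0\le H\le B$ and $H(B/e)=0$, the minimum is attained in $[\gamma,B/e]$, and

$$
0\le\Psi\le B\min\{\rho,\ s/e\}. \tag{4}
$$

**Theorem 1 (Informed verification cost).** *If $q=\infty$, then $\mathrm{OPT}(\boldsymbol\kappa)=\mathbb E T_{\rm S}$. If $q<\infty$, then*

$$
\bigl|\mathrm{OPT}(\boldsymbol\kappa)-(\mathbb E T_{\rm L}-\Psi)\bigr|\le \frac{CB}{\sqrt m}.
$$

Proposition 2 of Yu et al. gives $\mathbb E T_{\rm L}=B-N_q+(f+1)(N_q+1)/(e+1)$, so the formula is explicit. By (1), its relative error is $O(m^{-1/2})$.

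The quantity $\Psi$ is the avoidable part of rank-layer's cost. Leaving a fraction $a$ of the pools at depth $d$ saves about $aG_d$ queries and forgoes about $aL_d$ positives, each replaced at rank $q$ for about $\gamma$ queries. The fraction left is limited by $\rho$, and the positives forgone by $s$. The formula for $\Psi$ is the dual of this linear program.

### 4.2 One policy is nearly optimal on every sample

Let $T$ be the cost of Algorithm 1.

**Theorem 2 (Instance optimality).** *For all $k\ge m\ge1$, all $K$, and every verdict table,*

$$
\mathbb E T\le(1+C/\sqrt m)\,\mathrm{OPT}(\boldsymbol\kappa).
$$

*Consequently, $\mathbb E_PT\le(1+C/\sqrt m)\,\mathrm{OPT}(P)$ for every exchangeable $P$. If $q<\infty$, then also $T\le(2-1/m)W$ for every shuffle.*

**Counting remaining positives gains little.** An informed policy knows how many positives remain at each rank, so it can favor ranks where they are temporarily dense. Bounding this advantage rank by rank would introduce a dependence on $K$. We show instead that the unqueried positions form few intervals of ranks, on which the fluctuations cancel (Lemma 4).

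### 4.3 The square-root rate cannot be improved

**Theorem 3 (Cost of an unknown distribution).** *There are absolute constants $c>0$ and $m_0$ with the following property. For all $k\ge m\ge m_0$, there are two laws $P_+,P_-$, each with independent and identically distributed pools of size $2n+1$, such that every policy $\pi$ satisfies*

$$
\max_{P\in\{P_+,P_-\}}\frac{\mathbb E_PT_\pi}{\mathrm{OPT}(P)}\ge1+\frac{c}{\sqrt m}.
$$

One law slightly favors advancing all searches together, and the other favors finishing them one at a time. Even complete verification cannot reliably distinguish them. With (2), the optimal worst-case ratio is therefore $1+\Theta(m^{-1/2})$, whether the competitor knows the distribution or the realized multiset.

## 5 CONSTRUCTED INSTANCES

Four samples separate the policies and the benchmarks. In each, $m\ge2$ and $K\to\infty$.

**Avoidable overhead.** Take $k-m$ scores equal to one and $2m-1$ equal to $K$. Then $\mathrm{OPT}\le n+mK$, while $T_{\rm L}\ge(2m-1)(K-1)$. Rank-layer's ratio to $\mathrm{OPT}$ tends to $2-1/m$.

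**Unavoidable overhead.** Change $m-1$ of the scores $K$ to $\infty$, so that $W=k-m+mK$. Every policy must find all $m$ positives among $2m-1$ pools that are indistinguishable before rank $K$. This takes $2m^2/(m+1)$ full searches on average. Thus neither randomization nor knowledge of the multiset reduces the worst-case ratio to $W$ below $2-2/(m+1)$.

**The wrong regime.** If all scores are infinite, then $\mathrm{OPT}=mK$ and $T_{\rm L}\ge n(K-1)$, giving limiting ratio $n/m$. If $k$ scores equal one and the others are infinite, then $\mathrm{OPT}\le n$ and $\mathbb E T_{\rm S}\ge K/2$, so Serial's ratio is unbounded.

## 6 RELATED WORK

**Selection under uncertainty.** The model, the certificates, and rank-layer are due to Yu et al. (2026). Comparison with a hindsight certificate goes back to Kahan (1991), and Gupta et al. (2016) apply it to selection with repeatedly refined intervals.

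**Competitors that know the multiset.** Our benchmark is random-order instance optimality in the sense of Afshani et al. (2017). Kirkpatrick (2009) and McGregor et al. (2009) use such competitors when searching lists of unknown depth. The latter is closest to our problem: against a competitor that finds $k$ targets, their strategy finds $k-\tilde O(k^{5/6})$ at nearly the same cost. Certification permits no such shortfall and also requires lower evidence. Rozhoň (2026) combines shuffling, a pilot sample, and a fluid benchmark to obtain asymptotic instance optimality for scheduling with tests when job lengths are bounded. We use the same general plan, with an error that is sharp in order and uniform in search depth.

**Techniques.** Ordering depths by cost per success is the index principle of Sevcik (1974) and Gittins (1979). Scan's repeated threshold tests parallel best-first game-tree search (Plaat et al., 1996). The decks below adapt the stack representation of Diaconis and Fulton (1991). Our maximal inequalities apply Doob's inequality twice, as in Cairoli (1970), and Theorem 3 uses Le Cam's two-point method.

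## 7 DISCUSSION

For equal pools, rank-layer's overhead splits into an explicit avoidable part $\Psi$ and a part that every policy pays, up to relative error $O(m^{-1/2})$. One policy removes the avoidable part without knowing the distribution or whether the threshold is finite.

**Limitations.** We assume unit-cost, noiseless prefix queries. The constants are not optimized and we report no experiments. On the main benchmarks of Yu et al., rank-layer already averages within 7% of $W$, so little can be gained there.

The common pool size cannot simply be dropped. If sizes are distinct, a competitor that knows the unordered rows can identify every pool and pay $W$. The second construction of Section 5 then forces a worst-case ratio of at least $2-2/(m+1)$.

## References

- Afshani, P., Barbay, J., and Chan, T. M. (2017). Instance-optimal geometric algorithms. *J. ACM*.
- Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*.
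- Diaconis, P. and Fulton, W. (1991). A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino*.
- Fisch, A., Schuster, T., Jaakkola, T., and Barzilay, R. (2021). Efficient conformal prediction via cascaded inference with expanded admission. *ICLR*.
- Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *J. R. Stat. Soc. B*.
- Gupta, M., Sabharwal, Y., and Sen, S. (2016). The update complexity of selection and related problems. *Theory Comput. Syst.*
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Kahan, S. (1991). A model for data in motion. *STOC*.
- Kirkpatrick, D. (2009). Hyperbolic dovetailing. *ESA*.
- McGregor, A., Onak, K., and Panigrahy, R. (2009). The oil searching problem. *ESA*.
- Plaat, A., Schaeffer, J., Pijls, W., and de Bruin, A. (1996). Best-first fixed-depth minimax algorithms. *Artificial Intelligence*.
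- Quach, V., et al. (2024). Conformal language modeling. *ICLR*.
- Rozhoň, V. (2026). Test or run? Scheduling jobs of unknown length. arXiv:2608.30911.
- Sevcik, K. C. (1974). Scheduling for minimum total loss using service time distributions. *J. ACM*.
- Yu, Z., Gu, Y., Partovi Nia, V., and Asgharian, M. (2026). Conformal prediction under partial verification. arXiv:2610.10829.

## A PROOFS

Until Appendix A.5, the multiset of scores is fixed and its order is uniformly random. For $j\le\min(q,K)$, write $h_j=e_j/N_j$ and note that $N_j\ge m$. In particular, $B\ge mq$ when $q$ is finite.

### A.1 Decks, scanning, and infinite thresholds

**Lemma 1 (Deck representation).** *For each rank $j$, independently shuffle a deck of $N_j$ cards, $e_j$ of them positive. Answer each query at rank $j$ with the next card of deck $j$. Then every policy's history has the same law as under a uniform permutation of the scores.*

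*Proof.* Fix a history with $x_j$ queries and $a_j$ positives at rank $j$. To count the consistent arrangements, choose successively for $j=1,2,\dots$ which $e_j$ of the $N_j$ remaining pools have score $j$. The $x_j$ pools queried at rank $j$ are among these, with prescribed status, and the others are unconstrained. The history therefore has probability

$$
\prod_j\binom{N_j-x_j}{e_j-a_j}\Big/\binom{N_j}{e_j},
$$

exactly as with decks. For randomized policies, condition on the seed. ∎

*Proof of Theorem 1 for $q=\infty$.* Let a policy read $x_j$ cards of deck $j$, and put $x_{K+1}=m$. For each $j\le K$, those cards must contain at least $x_{j+1}$ negatives. Under Serial they end exactly at the $x_{j+1}$th negative, because Serial follows up every negative below rank $K$ and stops on a pool that passes every rank. By backward induction, Serial minimizes every $x_j$ on every realization of the decks. ∎

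*Proof of Proposition 1.* For $q=\infty$, Scan and Serial make the same set of queries. For finite $q$, Scan's first $q-1$ rounds extend pools $1,\dots,n_q$ to depth $q-1$, which Serial must also do to obtain $m$ passes. Round $q$ ends at the $k$th pool with score at most $q$, which Serial must also find. Scan never queries above $q$, so it costs at most $B$, and (1) applies. ∎

### A.2 Deviation bounds

For a nonempty set $S$ of pools, let $F_S(i)$ be the fraction of $S$ lying in the first $i$ positions, and put $D_S(i)=F_S(i)-i/n$.

**Lemma 2.** *Let $\mathcal S$ be a fixed chain of sets, each of size at least $\ell\ge1$. For all $\theta,\varepsilon>0$,*

$$
\mathbb P\Bigl\{\max_{S\in\mathcal S}\ \max_{i\le\theta n}|D_S(i)|\ge\varepsilon\Bigr\}\le16\exp\Bigl(-\frac{\ell\varepsilon^2}{16(\theta+\varepsilon)}\Bigr),
$$

*where $i\in\{0,\dots,n\}$. The same bound holds for $i\ge(1-\theta)n$.*

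*Proof.* By reversal symmetry, it suffices to prove the bound with prefactor 8 for $i\le I=\lfloor\min(\theta,1/2)n\rfloor$. Complete the chain so that it has one set $S^a$ of each size $a\ge\ell$, and let $X_a(i)=D_{S^a}(i)/(1-i/n)$.

For fixed $a$, this is a martingale in $i$, since $1-X_a(i)$ is proportional to the density of $S^a$ in the remaining positions. The vector $X_a(\cdot)$ is an average of $a$ exchangeable vectors, so it is a reverse martingale in $a$. Doob's weak inequality in $a$, followed by his $L^2$ inequality in $i$, gives for $\tau>0$ and either sign

$$
\mathbb P\{\max_{a,i}\pm X_a(i)\ge\varepsilon\}\le\exp(-\tau\varepsilon)\,\mathbb E\max_i \exp(\pm\tau X_\ell(i))\le4\exp(-\tau\varepsilon)\,\mathbb E\exp(\pm\tau X_\ell(I)).
$$

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). The last expectation is therefore at most $\exp(4\theta\tau^2/\ell)$ for $\tau\le\ell/2$. Take $\tau=\ell\varepsilon/(8(\theta+\varepsilon))$. ∎

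For finite $q$, let $J$ be the position of the $(f+1)$th positive in deck $q$, so that $T_{\rm L}=B-N_q+J$. Let $Y(x)$ count the positives among the next $x$ cards, and put

$$
\Delta(I)=\max_{0\le x\le\min(I,\,N_q-J)}|x-\gamma Y(x)|.
$$

**Lemma 3.** *For $a>0$, $\ \mathbb P\{\Delta(I)\ge a\}\le16\exp\bigl(-a^2/(16\gamma(I+a))\bigr)$. Hence $\mathbb E\Delta(I)\le C(\sqrt{\gamma I}+\gamma)$.*

*Proof.* Swapping the segments before and after position $J$ is a bijection on decks; its inverse cuts at the $(s+1)$th positive. The cards after $J$ thus form an initial segment of a uniformly shuffled deck. Apply Lemma 2 to that deck with $\ell=e$, $\theta=I/N_q$, and $\varepsilon=a/N_q$, then integrate. ∎

### A.3 Lower bound for informed policies

Let $q<\infty$ and $M=\min(e,m)$. When a procedure stops reading the decks, let $u_j$ be the number of unread cards in deck $j$ and $v_j$ the number of positives among them.

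**Lemma 4 (Adaptive bias).** *Let $\mathcal J\subseteq\{1,\dots,q\}$ be an interval with $\sum_{j\in\mathcal J}h_j\le2$. Suppose an adaptive procedure always stops with $u_j\le M$ for $j\in\mathcal J$ and $u_{j+1}\ge u_j-v_j$ for $j,j+1\in\mathcal J$. For fixed weights $w_j$, with $\sigma^2=\sum_{j\in\mathcal J}w_j^2h_j$,*

$$
\mathbb E\sum_{j\in\mathcal J}w_j(h_ju_j-v_j)\le C\sigma\sqrt M .
$$

*Proof.* For $1\le u\le M$, let $V_j(u)$ count the positives among the last $u$ cards of deck $j$, and put $\zeta_j(u)=w_j(h_j-V_j(u)/u)$. Given the final history, the unread cards are uniformly shuffled. Thus $V_j(u)/u$ has conditional mean $v_j/u_j$ for $u\le u_j$, and the required expectation equals

$$
\mathbb E\sum_{u=1}^M\ \sum_{j\in\mathcal J:\,u_j\ge u}\zeta_j(u)\ \le\ \mathbb E\sum_{u=1}^M\nu_uA_u .
$$

Here $\nu_u$ is the number of maximal intervals in $\{j\in\mathcal J:u_j\ge u\}$, and $A_u$ is the largest absolute sum of $\zeta_j(u)$ over a subinterval of $\mathcal J$.

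For fixed $u$, the $\zeta_j(u)$ are independent and centered, with variances at most $w_j^2h_j/u$. Doob's inequality gives $\|A_u\|_2\le4\sigma/\sqrt u$. Since $A_u$ is a reverse submartingale in $u$, a second application gives

$$
\bigl\|\max_{u\ge b}A_u\bigr\|_2\le8\sigma/\sqrt b .
$$

Next, count the intervals by their right endpoints. For $b\le M$, the unread part of deck $j$ contains at least $\min(u_j,b)-V_j(b)$ negatives. The hypothesis then gives $\min(u_j,b)-\min(u_{j+1},b)\le V_j(b)$. Therefore

$$
\sum_{u\le b}\nu_u\le b+\sum_{j\in\mathcal J}V_j(b),
$$

and the right side has $L^2$ norm at most $3b+\sqrt{2b}\le5b$. By Cauchy–Schwarz, the terms with $b\le u<2b$ contribute at most $80\sigma\sqrt b$. Sum over powers of two $b\le M$. ∎

We now prove that every policy $\pi$ satisfies

$$
\mathbb E T_\pi\ge\mathbb E T_{\rm L}-\Psi-CB/\sqrt m. \tag{5}
$$

**Constraints at a certificate.** Put $U=\sum_{j<q}u_j$, $z=\sum_{j<q}v_j$, and $u_0=v_0=0$. The prefix rule, the $k$ found pools, and the $m$ passes give, respectively,

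$$
u_{j+1}\ge u_j-v_j\ \ (j<q),\qquad\sum_{j\le q}v_j\le s,\qquad u_{q-1}-v_{q-1}\le f. \tag{6}
$$

Iterating the first inequality yields $u_j\le s+N_{q+1}<m$ for $j\le q$, and $u_j\le s+f<e$ for $j<q$. Thus $U\le qM$.

The policy sees at least $f+1+z$ positives in deck $q$. It therefore reads $J+x$ cards there, for some $x\ge0$ with $Y(x)\ge z$, and

$$
T_{\rm L}-T_\pi\le U-x\le(U-\gamma z)_++\Delta(qM).
$$

The second inequality is trivial if $x\ge qM$ and otherwise follows from the definition of $\Delta$.

If $M<\sqrt m$, then $U\le B/\sqrt m$ and (5) follows. Otherwise $\gamma\le2m/M\le2\sqrt m$, and Lemma 3 gives $\mathbb E\Delta(qM)\le C\sqrt{mq}\le CB/\sqrt m$. It remains to bound $\mathbb E(U-\gamma z)_+$.

Continue reading after the policy stops. If $U-\gamma z<0$, read decks $1,\dots,q-1$ completely. In either case, read deck $q$ until at most $\min(f,m)$ cards remain. From now on, $u_j,v_j$ refer to this new state.

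Constraints (6) still hold, because $u_{q-1}-v_{q-1}\le\min(f,m)$. Also $u_j\le M$ for all $j\le q$, and $u_q\le\rho N_q$. The old value of $(U-\gamma z)_+$ equals the new value of $\sum_{j<q}(u_j-\gamma v_j)$.

**Dual weights.** Let $\lambda\in[\gamma,B/e]$ attain $\Psi$. Set $H_0=0$ and $H_j=(H_{j-1}+N_j-\lambda e_j)_+$, so that $H_j\le B$ and $H_q=H(\lambda)$. Choose $\lambda_j\in[0,\lambda]$ with $H_j=H_{j-1}+N_j-\lambda_je_j$. Put

$$
g_j=H_j/N_{j+1}\ \ (0\le j<q),\qquad w_j=\lambda_j-g_j\ \ (1\le j<q),\qquad w_q=\lambda_q-\gamma .
$$

Dividing the recursion by $N_j$ gives

$$
1+g_{j-1}-g_j=w_jh_j\ \ (j<q),\qquad1+g_{q-1}=\lambda_qh_q+H(\lambda)/N_q. \tag{7}
$$

Add the nonnegative quantity $\sum_{j<q}g_j(u_{j+1}-u_j+v_j)$ to $\sum_{j<q}(u_j-\gamma v_j)$. Using (7) and $\gamma h_q=1$, we obtain

$$
\sum_{j<q}(u_j-\gamma v_j)\le\sum_{j\le q}(\lambda_j-\gamma)v_j+\frac{u_q}{N_q}H(\lambda)+\sum_{j\le q}w_j(h_ju_j-v_j). \tag{8}
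$$

The first two terms total at most $(\lambda-\gamma)s+\rho H(\lambda)=\Psi$.

**The bias term.** Every $|w_j|$ is at most $B/M$. For $l<q$, identity (7) and the bound $g_jh_j\le B(1/N_{j+1}-1/N_j)$ give

$$
\sum_{j\le l}|w_j|h_j\le\sum_{j\le l}(w_j+2g_j)h_j\le l+\frac{2B}{N_{l+1}}\le\frac{3B}{N_{l+1}}.
$$

Partition the ranks below $q$ into intervals $\mathcal J_\beta=\{j<q:2^\beta m\le N_{j+1}<2^{\beta+1}m\}$ for $\beta\ge0$. On each interval, the first $h_j$ is at most one and the others sum to at most one. Lemma 4 applies with $\sigma^2\le3B^2/(2^\beta mM)$. It also applies to $\{q\}$, where $|w_q|h_q\le B/m$ and hence $\sigma^2\le B^2/(mM)$.

Summing the geometric series bounds the expectation of the last term of (8) by $CB/\sqrt m$. This proves (5). ∎

### A.4 Cost of priced calibration

Round $r$ begins only if $r\le q$, and rank-layer never queries above $q$. Thus $T\le B$, and (1) gives the last claim of Theorem 2. For finite $q$, we will prove

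$$
\mathbb E T\le\mathbb E T_{\rm L}-\Psi+CB/\sqrt m. \tag{9}
$$

Together with (5) and $B\le2\,\mathrm{OPT}$, this proves the finite cases of Theorems 1 and 2. Below, Serial and rank-layer use the same order as Algorithm 1.

Fix a small absolute constant $\delta_0$. Constants in $O(\cdot)$ do not depend on it. For $\delta\in[m^{-1/2},\delta_0]$, call an event *likely* if it fails with probability at most $C\exp(-c\delta\sqrt m)$. Integrating over $\delta$ gives the following rule.

> If $X\le2B$ always, and $X\le O(\delta B)$ is likely for every such $\delta$, then $\mathbb E X\le CB/\sqrt m$.

The conclusion is trivial when $m<\delta_0^{-2}$. When using the rule, we may therefore assume that $m$ is large and $p\le n/3$.

Let $q'=\min(q,K+1)$ and $S_j=\{i:\kappa_i\ge j\}$. By Lemma 2, the event

$$
\mathcal E_1:\quad|D_{S_j}(i)|\le\delta\ \text{ for all }i\text{ and all }j\le q'
$$

is likely.

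**Early exits.** An *early exit* is a departure from the loop through (a), or through (c) in a round $r<q$. We claim that on $\mathcal E_1$ it implies

$$
N_{q'}=m+O(\delta m). \tag{10}
$$

An exit through (a) gives $m/N_r=F_{S_r}(n_r)\ge1-2\delta$. An exit through (c) with $n_r\le p$ gives $(1-4\delta)N_{r+1}\le\hat N_{r+1}<(1+\delta)m$.

For an exit through (c) with $n_r>p$, we have $\hat N_r=mn/n_r\le4m$, so $N_r=\hat N_r+O(\delta m)$. The first $p$ pools contain $pe_r/n+O(\delta m)$ scores equal to $r$. If the pilot is uncut, then $N_{r+1}=\hat N_{r+1}+O(\delta m)$. If it is cut, then $e_r\le N_r-m$ gives

$$
\tfrac12(N_r-m)-O(\delta m)\le y\le\tfrac13(N_r-m)+O(\delta m).
$$

Each case implies (10).

**Infinite thresholds.** Let $N=N_{K+1}$. Serial resolves each pool with probability at least $m/(N+1)$, so $\mathbb E T_{\rm S}\ge Bm/(N+1)$. Without an early exit, $T=T_{\rm S}$.

Suppose $N\ge8m$. An exit requires that the first $p$ pools contain at most $m$ infinite scores. By Lemma 2, this has probability at most $C\exp(-cN)$. The expected excess cost is at most $CB\exp(-cN)\le C\,\mathbb E T_{\rm S}/\sqrt m$.

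Suppose $N<8m$, so that $\mathbb E T_{\rm S}\ge B/8$. On $\mathcal E_1$, an exit and (10) imply $n_{K+1}/n\ge1-O(\delta)$, and hence

$$
T_{\rm S}=\sum_{j\le K}N_jF_{S_j}(n_{K+1})\ge(1-O(\delta))B.
$$

Apply the integration rule to $T-T_{\rm S}$. Since $\mathrm{OPT}=\mathbb E T_{\rm S}$, this proves Theorem 2 for $q=\infty$.

**Finite thresholds.** For (9), it suffices to show that

$$
T\le T_{\rm L}-\Psi+O(\delta B) \tag{11}
$$

is likely. All rank-$q$ queries are made in visitation order, so we identify deck $q$ with the rank-$q$ verdicts of $S_q$ in that order. An early exit precedes every rank-$q$ query and gives $T=T_{\rm L}$. On $\mathcal E_1$, it therefore implies (11) by (4) and (10).

*Case 1: $f\le\sqrt m/2$.* If there is no early exit, then $n-n_q>n/\sqrt m$. The last $\lceil n/\sqrt m\rceil$ positions then contain at most a fraction $1/(2\sqrt m)$ of $S_q$. Lemma 2 bounds this probability by $C\exp(-c\sqrt m)$.

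*Case 2: $f>\sqrt m/2$ and $s\le\delta e$.* By (4), $\Psi\le\delta B$. Only $s$ positives follow position $J$. Apply Lemma 2 to deck $q$ with $\theta=3\delta$, $\varepsilon=\delta$, and $\ell=e>\sqrt m/2$. It shows that $N_q-J\le3\delta N_q$ is likely. In that event, $T\le B\le T_{\rm L}+3\delta B$.

*Case 3: $f>\sqrt m/2$ and $s>\delta e$.* Put

$$
\phi=f/N_q,\qquad\eta=\min(\delta/\phi,\delta_0),\qquad\xi=s+\sqrt m,\qquad R_d=\{i:d<\kappa_i\le q\}.
$$

Then $\delta\le\eta$ and $\phi\eta\le\delta$. Moreover,

$$
f\eta^2\ge\min(m\delta^2,f\delta_0^2),\qquad
\frac{\xi^2}{e}\ge\frac{4s\sqrt m}{e},\qquad
\frac{e\delta^2}{\phi+\delta}\ge\tfrac12\min(m\delta^2,e\delta),
$$

so all three quantities are at least $c\delta\sqrt m$. By Lemma 2, the following events are likely.

| Event | Sets $S$ | Positions | Bound on $\lvert D_S(i)\rvert$ | Exponent, up to a constant |
|---|---|---|---|---|
| $\mathcal E_2$ | $S_q$ | $i\ge(1-2\phi)n$ | $\min(\xi,f)/(10N_q)$ | $\min(\xi^2/f,\ f)$ |
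| $\mathcal E_3$ | $R_d,\ d<q$ | all $i$ | $\min(\eta,\ \xi/(10e))$ | $\min(e\eta^2,\ \xi^2/e)$ |
| $\mathcal E_4$ | $R_{q-1}$ | $i\le fn/e$ | $\eta f/e$ | $f\eta^2$ |
| $\mathcal E_5$ | $R_d,\ d<q$ | $i\ge(1-2\phi)n$ | $\delta$ | $e\delta^2/(\phi+\delta)$ |

Let $I=\lceil C_1(\phi+\delta)B\rceil$ for a large absolute constant $C_1$. By Lemma 3, the event $\mathcal E_6=\{\Delta(I)\le\delta B\}$ is also likely, with exponent at least $c\,e\delta^2/(\phi+\delta)$. Assume $\mathcal E_1,\dots,\mathcal E_6$ and no early exit. The rest of the argument is deterministic.

**The policy reaches step 2 in round $q$.** First, $n_q\ge(1-2\phi)n$. Otherwise the last $\lfloor2\phi n\rfloor$ pools would contain at most $f$ members of $S_q$, whereas $\mathcal E_2$ gives at least $1.9f-1$. Hence $\mathcal E_2$ applies at position $t$ and gives

$$
|\hat N_q-N_q|\le0.4\min(\xi,f).
$$

The pilot sees at most $f$ scores equal to $q$. Indeed, if $n_q>p$, the last display gives $0.3f\le y\le0.8f$. If $n_q\le p$, then $m\le N_qF_{S_q}(p)\le N_q/2$, so $N_qF_{S_q}(p)\le f$. A certificate needs $f+1$ such scores, so the policy does not halt during the pilot.

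If the pilot is uncut, $\mathcal E_3$ gives $|\hat e-e|\le0.4\xi$, and

$$
\hat N_{q+1}\le m-1-s+0.8\xi<m+\sqrt m .
$$

If it is cut, then $\hat e\ge2y\ge\hat N_q-m$, so $\hat N_{q+1}\le m$. Test (c) succeeds in both cases.

**The estimates are accurate.** For an uncut pilot, $\mathcal E_3$ gives $\hat e=(1+O(\eta))e$. Suppose instead that it is cut at position $i$. By $\mathcal E_4$, the first $\lfloor fn/e\rfloor$ pools contain at least $f-1-\eta f\ge y$ scores equal to $q$. Thus $i\le fn/e$ and $|y-ei/n|\le\eta f\le4\eta y$. Again $\hat e=yn/i=(1+O(\eta))e$.

For $d<q$, event $\mathcal E_3$ gives $\hat N_{d+1}-\hat N_q=L_d-e+O(\eta L_d)$. Together with $\mathcal E_1$, this yields, for all $d\le q$,

$$
\hat G_d=(1+O(\eta))G_d,\qquad\hat L_d=(1+O(\eta))L_d,\qquad\hat\gamma=(1+O(\eta))\gamma. \tag{12}
$$

**The stopping state is nearly optimal.** Step 2 makes no rank-$q$ query, and completing step 4 would extend every pool to depth $q$. The policy therefore halts in step 3 or 4, on finding its $k$th pool.

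At that moment, for some $t'\ge t$, pools $t+1,\dots,t'$ have been extended to a depth $d'$ and the later pools to a depth $d<q$. Both depths maximize the estimated objective at the current price $\lambda$. In step 3, take $\lambda=\hat\gamma$ and $d'=d$.

Set $\lambda'=\gamma$ in step 3 and $\lambda'=\max(\lambda,\gamma)$ in step 4, so that $\lambda'=(1+O(\eta))\lambda$. Maximizers have nonnegative objective value. Hence $\lambda'L_b\le2B$ whenever $b$ is $d$, $d'$, or a maximizer in $H(\lambda')$. At these indices, (12) shows that the true and estimated objectives differ by $O(\eta B)$. Consequently,

$$
G_b-\lambda'L_b\ge H(\lambda')-O(\eta B)\qquad(b=d,d'). \tag{13}
$$

Put $\omega=1-t'/n$ and $\omega'=(t'-t)/n$. Then

$$
\rho-\delta\le\omega+\omega'\le2\phi .
$$

The lower bound follows from $\mathcal E_1$ if $t=n_q$, and from $\rho\le1/2$ if $t=p$.

Let $\bar U$ count the unqueried pairs $(i,j)$ with $i>t$ and $j\le\min(\kappa_i,q)$. Let $\bar Z$ count the unfound tail pools with score at most $q$. By $\mathcal E_1$ and $\mathcal E_5$,

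$$
\bar U=\omega G_d+\omega'G_{d'}+O(\delta B),\qquad
\lambda'\bar Z=\lambda'(\omega L_d+\omega'L_{d'})+O(\delta B). \tag{14}
$$

Let $U$ and $z$ be the parts of these two counts at ranks below $q$. The differences $\bar U-U$ and $\bar Z-z$ count members of $S_q$ and of $R_{q-1}$ in the same final segment of the tail. Events $\mathcal E_1$ and $\mathcal E_5$ therefore give $(\bar U-U)-\gamma(\bar Z-z)=O(\delta N_q)$.

In step 4 we have $\bar Z=s$, and in step 3 we have $\lambda'=\gamma$. In either case, (13), (14), and $\phi\eta\le\delta$ give

$$
\begin{aligned}
U-\gamma z&=(\bar U-\lambda'\bar Z)+(\lambda'-\gamma)s+O(\delta B)\\
&\ge\rho H(\lambda')+(\lambda'-\gamma)s-O(\delta B)\ \ge\ \Psi-O(\delta B).
\end{aligned}
$$

Finally, the head has been extended to depth at least $q-1$ and exactly $k$ pools are found. Thus $T=T_{\rm L}-U+x$, where $J+x$ cards of deck $q$ have been read and $Y(x)=z$. By (14), $\gamma z\le\lambda'\bar Z\le4\phi B+O(\delta B)$, which is less than $I-\delta B$ for large $C_1$. Event $\mathcal E_6$ then rules out $x\ge I$ and gives $x\le\gamma z+\delta B$.

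This proves (11) and hence (9). The statement for exchangeable laws follows from (2). ∎

### A.5 Lower bound without knowledge of the distribution

*Proof of Theorem 3.* Let $K=2n+1$ and $\varepsilon=c_1/\sqrt m$, with $c_1$ a small constant. Under $P_\pm$, each pool is independently *hard* with probability $(2m-1)/n$ and otherwise has score one. A hard pool has score $n+1$ with probability $0.3\pm\varepsilon$. Failing that, it has score $K$ with probability $0.3$ and score $\infty$ otherwise. Verdicts after a first positive are negative.

Let $Q$ count the hard pools, so that $\mathbb EQ=2m-1$. About $1.4m$ scores are at least $K$, and about $0.98m$ are infinite. For large $m$, Chernoff bounds give $q=K$ except with probability $C\exp(-cm)$.

For any policy, let $X_1$ and $X_2$ count queries to unfound pools at ranks $n+1$ and $K$. Let $Z$ count the positives these queries reveal. Then $T_\pi\ge n(X_1+X_2)$. Each of $X_1,X_2,Z$ is at most $Q$, so events of probability $C\exp(-cm)$ contribute $O(1)$ to their means.

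By independence, $\mathbb E_\pm Z=(0.3\pm\varepsilon)\mathbb E_\pm X_1+0.3\,\mathbb E_\pm X_2$. Equivalently,

$$
\mathbb E_\pm(X_1+X_2)=\bigl(\mathbb E_\pm Z\mp\varepsilon\,\mathbb E_\pm X_1\bigr)/0.3. \tag{15}
$$

**Policies that know the law.** Under $P_+$, extend all pools to depth $n+1$ and then to depth $K$. The first sweep finds about $0.6m$ hard pools. The second takes about $4m/3$ pools to depth $K$ before the $k$th pool is found.

Under $P_-$, extend all pools to depth one and then to depth $K$. The second sweep visits about $m/0.51<1.965m$ hard pools before the $k$th pool is found, and about $1.37m$ of them pass rank $K-1$.

For large $m$, each count is within any fixed multiple of $m$ of its limiting value, except with probability $C\exp(-cm)$. Outside that event, both policies have $m$ passes in time and stop with $Z=Q-m+1$. Thus $\mathbb E_\pm Z=m+O(1)$, with $\mathbb E_+X_1=2m+O(1)$ for the first policy and $\mathbb E_-X_1\le1.97m$ for the second. Both cost at most $n(X_1+X_2+2)$. By (15),

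$$
\mathrm{OPT}(P_+)+\mathrm{OPT}(P_-)\le\frac n{0.3}\,(2m-0.03\,\varepsilon m)+O(n). \tag{16}
$$

**A policy used under both laws.** When $q=K$, a certificate requires $Z\ge Q-m+1$. Hence $\mathbb E_\pm Z\ge m-O(1)$.

The Kullback–Leibler divergence between the two laws of the whole table is $(2m-1)\,\mathrm{kl}(0.3+\varepsilon,\,0.3-\varepsilon)\le Cc_1^2$. Choose $c_1$ so that Pinsker's inequality bounds their total variation distance by $1/300$. Since $X_1\le Q$ and $\mathbb E(Q-3m)_+=O(1)$,

$$
\mathbb E_+X_1-\mathbb E_-X_1\le0.01m+O(1).
$$

Adding the two versions of (15) gives

$$
\mathbb E_+T_\pi+\mathbb E_-T_\pi\ge\frac n{0.3}\,(2m-0.01\,\varepsilon m)-O(n).
$$

For $m\ge m_0$, this exceeds the right side of (16) by at least $cn\sqrt m$, and that right side is at most $7nm$. At least one of the two cost ratios is therefore at least $1+c/(7\sqrt m)$. ∎
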